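# Sharp thresholds for detecting degree heterogeneity in a directed network model with covariates under edge differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private inference for the directed $\beta$-model with covariates has concentrated on estimating its degree parameters. We determine when degree heterogeneity can be detected at all under $\epsilon$-edge differential privacy. The sender effects are equal under the null hypothesis and are independent draws from an arbitrary bounded distribution under the alternative. Receiver effects and covariate coefficients are bounded nuisance parameters, the covariates are public and nondegenerate, and the mean degree $D$ may be anywhere between a constant and $n$. With known nuisance parameters, we give a necessary and sufficient condition for consistent private testing of two simple hypotheses. We then construct one polynomial-time private test that knows neither the nuisance parameters nor the alternative, and that meets this condition for every alternative up to a power of $\log n$. For rare effects, $D\gtrsim\log n$ and a regularity condition on the degree variances, we obtain the exact detection boundary. It is a new deformation of the Ingster–Donoho–Jin boundary.

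## 1. Introduction

Unequal degrees in a network have two competing explanations. Nodes may differ in their intrinsic tendency to form ties, which is degree heterogeneity. Or their observed attributes may give some of them more compatible partners, which is an effect of homophily. The model of Graham [10] and its directed version, due to Yan et al. [20], separate the two. Before fitting one parameter per node, an analyst would like to know whether the covariates already explain the degrees. When ties are confidential, the answer must be released under a guarantee such as differential privacy [7].

Private inference in these models has mostly concerned estimation. Karwa and Slavković [12] studied the $\beta$-model with noisy degrees, and Chang et al. [5] studied it with randomized edges. Yan [19] added covariates. Luo, Qin and Xu [14] treated directed networks with covariates by adding Laplace noise to the sufficient statistics. They asked whether their restrictions on the privacy parameter can be weakened and what happens in sparse networks. Mandal and Nandy [15] recently obtained minimax estimation rates, up to logarithms, for models without covariates.

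Detection has been studied without privacy. Mukherjee, Mukherjee and Sen [16] found sharp thresholds for the undirected $\beta$-model with a known null law and no covariates; see also [17]. Their boundary has the form found by Ingster [11] and Donoho and Jin [6] for sparse normal mixtures, a theory extended to other mixtures in [2, 3, 13]. For independent private records, Canonne et al. [4] characterized the sample complexity of simple hypothesis testing, and Acharya, Sun and Zhang [1] determined that of identity testing. To our knowledge, no sharp detection boundary for degree heterogeneity is known under edge privacy.

There are two difficulties. (1) The independent unit is a row of the adjacency matrix, whereas the protected unit is one entry. The cost of hiding an unusual node therefore depends on how far its degree must move. (2) The null law has $n+p$ unknown parameters. When $\epsilon D\to0$, no receiver effect can be estimated consistently and privately, so a private preliminary fit of these effects is unavailable.

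Our contributions are as follows.

First, we introduce a private Bhattacharyya distance that is exactly additive over nodes. With known nuisance parameters, a consistent private test of a simple null against a simple alternative exists if and only if this distance diverges (Theorem 1).

Next, we give a test that needs only a bound on the parameters and the order of magnitude of the mean degree. It is consistent against every bounded distribution of sender effects whose distance from the null exceeds a fixed power of $\log n$. This holds for every $\epsilon$ and from bounded-degree to dense networks (Theorem 2).

Finally, we derive the exact boundary for rare effects when degrees are at least logarithmic (Theorem 3). We also find the minimax separation rate, up to logarithms, at every density (Theorem 4).

Section 2 describes the model and the test. Section 3 states the results, Section 4 evaluates the boundary, and Section 5 discusses limitations. All proofs are in the Appendix.

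## 2. Model and differential privacy

### 2.1 The directed $\beta$-model with covariates

Let $A=(a_{ij})$ be the adjacency matrix of a directed graph on $n\ge3$ nodes without loops. Its out-degrees are $d_i=\sum_ja_{ij}$ and its in-degrees are $b_j=\sum_ia_{ij}$. Sums over pairs always exclude $i=j$. Given the sender effects $\alpha_i$, the entries are independent and

$$
P(a_{ij}=1)=p_{ij}(\alpha_i),\qquad p_{ij}(\alpha)=\frac{e^{\alpha+\beta_j+Z_{ij}^T\gamma}}{1+e^{\alpha+\beta_j+Z_{ij}^T\gamma}}.
$$

The covariates $Z_{ij}\in\mathbb R^p$ are public. The dimension $p$ and a bound $K\ge1$ are fixed, and everything else may depend on $n$. We assume the following throughout.

**(C1)** For a given $\rho\in[1/n,1]$, the quantities $|\beta_j-\log\rho|$, $\|\gamma\|_\infty$ and $\|Z_{ij}\|_\infty$ are at most $K$.

**(C2)** Let $\bar Z_j$ be the average of $Z_{ij}$ over $i$, and let $\Sigma_j=\sum_i(Z_{ij}-\bar Z_j)(Z_{ij}-\bar Z_j)^T$. Then $\sum_j\Sigma_j\succeq n^2I/K$.

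All expected degrees are then of order $D=n\rho$. We test

$$
H_0:\ \alpha_1=\dots=\alpha_n=a\ \text{ for some }a\in[-K,K]
\qquad\text{against}\qquad
H_1:\ \alpha_i\overset{\rm iid}{\sim}G,
$$

where $G$ is any distribution on $[-K,K]$. Receiver heterogeneity is tested by exchanging the roles of rows and columns.

Write $P_{i,\alpha}$ for the law of $d_i$ when $\alpha_i=\alpha$, and put $Q_i=\int P_{i,\alpha}\,dG(\alpha)$. The expectation of $f$ under $P$ is $Pf$. We set

$$
L=\log n,\qquad h=\min(1,\epsilon\sqrt D).
$$

Multiplicative constants $c,C>0$ depend only on $K$ and $p$.

### 2.2 Differential privacy

A test is described by its rejection probability $\chi(A)$. It is **$(\epsilon,\delta)$-edge private** if, for all graphs $A,A'$ differing in one entry,

$$
\chi(A)\le e^\epsilon\chi(A')+\delta,\qquad 1-\chi(A)\le e^\epsilon\{1-\chi(A')\}+\delta.
$$

When $\delta=0$ we call it $\epsilon$-edge private. If one edge changes a statistic by at most $\Delta$, adding Laplace noise of scale $\Delta/\epsilon$ and thresholding gives such a test [7].

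The risk of a test is the sum of its type I and type II errors, with the former maximized over the null. A sequence of tests is **consistent** if its risk tends to zero. It is **powerless** if the lower limit of its risk is at least one.

### 2.3 Testing with a private network statistic

Let $\Gamma$ be a grid of mesh $1/n$ in $[-K,K]^p$. For $\gamma'\in[-K,K]^p$, fit the null model one column at a time:

$$
\operatorname{logit}\hat p_{ij}=\hat\beta_j+Z_{ij}^T\gamma',\qquad \sum_i\hat p_{ij}=b_j .
$$

If $b_j=0$ or $b_j=n-1$, the fitted column is identically $0$ or $1$. The fit is never released. Put

$$U(\gamma')=\sum_{i,j}Z_{ij}(a_{ij}-\hat p_{ij}).$$

Let $\hat P_i$ be the law of a sum of independent Bernoulli$(\hat p_{ij})$ variables, $j\ne i$, and let $\hat\Lambda_i$ be its cumulant generating function. Let $\mathcal T$ consist of the nonzero multiples of $L^{-5}/\sqrt D$ with absolute value at most $t_{\max}=\min(2L^3/\sqrt D,\,2K)$. For $t\in\mathcal T$ and $u\in\{0,1,\dots,\lceil L^2\rceil\}$, define

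$$
\hat\phi_i(x)=\frac1{|t|}\log\left(1+e^{tx-\hat\Lambda_i(t)-u}\right),\tag{1}
$$

$$
\hat S=\sum_i\hat\phi_i(d_i),\qquad \hat M=\sum_i\hat P_i\hat\phi_i,\qquad \hat s^2=D+\sum_i\hat P_i\hat\phi_i^2.\tag{2}
$$

Up to scale and an additive constant, (1) is the log-likelihood ratio of a two-point mixture, as in [18]. Our statistic is

$$
T=\min_{\gamma'\in\Gamma}\ \max\Big\{\|U(\gamma')\|_\infty-L^2\sqrt{nD},\ \ \max_{t,u}\big(\hat S-\hat M-L^{18}\hat s\big)\Big\}.\tag{3}
$$

Computing it takes polynomially many arithmetic operations and scalar root findings.

**Lemma 1.** *There is $C_1=C_1(K,p)$ such that changing one entry of any graph changes $T$ by at most $C_1L^{18}$.*

With $\xi$ an independent standard Laplace variable, we reject $H_0$ when

$$
T+\frac{C_1L^{18}}{\epsilon}\,\xi>\frac{L^{19}}{\epsilon}.\tag{4}
$$

By Lemma 1, this test is $\epsilon$-edge private whether or not the model holds.

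## 3. Principal results

### 3.1 A necessary and sufficient condition

For laws $P,Q$ on $\{0,\dots,n-1\}$, define

$$
B_\epsilon(P,Q)=-\log\min_{\varphi}\,(Pe^{\varphi})(Qe^{-\varphi}),
$$

where the minimum is over functions satisfying $|\varphi(x+1)-\varphi(x)|\le\epsilon$. Without this constraint, the minimum is the squared Hellinger affinity, a variational formula used for testing in [9]. Put

$$B_n(a)=\sum_iB_\epsilon(P_{i,a},Q_i).$$

**Theorem 1.** *Suppose $a,\beta,\gamma$ and $G$ are known. The smallest risk $\mathcal R$ of an $\epsilon$-edge private test of $\alpha_i\equiv a$ against $H_1$ satisfies*

$$
\tfrac49\,e^{-B_n(a)}\le\mathcal R\le2e^{-B_n(a)/2}.
$$

*Hence a consistent test exists if and only if $B_n(a)\to\infty$. Moreover, every $(\epsilon,\delta)$-edge private test with $\delta\le\epsilon$ has risk at least $1-2\sqrt{B_n(a)}$.*

The tests in Theorem 1 may use the entire graph. The theorem is an analogue, for edge privacy, of the characterization in [4].

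### 3.2 One test for all alternatives

We next give an explicit index. Let $a_0$ be the midpoint of the set of medians of $G$, and let

$$W=\{\alpha\in[-K,K]:|\alpha-a_0|\le L^3/\sqrt D\}.$$

Let $a_*$ be the mean of $G$ conditioned on $W$, with $a_*=a_0$ if $G(W)=0$. Write $\omega(y)=\min(y^2,hy)$ for $y\ge0$, and

$$
R_i(x)=\int_W\left\{\frac{P_{i,\alpha}(x)}{P_{i,a_*}(x)}-1-\log\frac{P_{i,\alpha}(x)}{P_{i,a_*}(x)}\right\}dG(\alpha)\ \ge0 .
$$

The index is $J=J_1+J_2$, where

$$
J_1=n\int_{W^c}\min\big(1,\,h\sqrt D\,|\alpha-a_0|\big)\,dG(\alpha),\qquad J_2=\sum_iP_{i,a_*}\omega(R_i).
$$

Thus $J_1$ measures effects that are large relative to the sampling noise in a degree, and $J_2$ measures the rest.

**Theorem 2.** *Assume (C1) and (C2). There is an absolute constant $k$ such that the following hold for all sequences $\rho,\epsilon,\beta,\gamma,G$ as $n\to\infty$.*

1. *The type I error of test (4) tends to zero, uniformly over $H_0$ and the nuisance parameters.*
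2. *If $J\ge L^k$, its type II error tends to zero.*
3. *If $J\le\sqrt n$, then $B_n(a_*)\le CL^4J+1/n$ for large $n$. In particular, if $J=o(L^{-4})$, every $(\epsilon,\delta)$-edge private test with $\delta\le\epsilon$ is powerless, even if it knows $\beta,\gamma$ and $G$.*

*Consequently, test (4) is consistent whenever $\inf_aB_n(a)\ge L^{k+5}$, while no $\epsilon$-edge private test is consistent if $\inf_aB_n(a)$ stays bounded.*

**Remark 1.** Every test is $(1,1)$-edge private, so part 3 also covers tests without privacy. The index $J$ depends on $\epsilon$ only through $h$. Up to the logarithmic factors in the theorem, privacy therefore costs nothing against any $G$ once $\epsilon\ge D^{-1/2}$. For many alternatives it costs nothing at much smaller $\epsilon$, as we now show.

### 3.3 Sharp thresholds

Consider rare effects:

$$
G=(1-\pi)\delta_0+\pi\delta_\theta,\qquad \pi=n^{-\vartheta},\qquad h=n^{-\eta+o(1)},\tag{5}
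$$

with fixed $\vartheta\in(1/2,1)$ and $\eta\ge0$. Let $v_i$ be the variance of $P_{i,0}$, and let $\bar v=\max_iv_i$. We use one further condition.

**(C3)** There are $n^{1-o(1)}$ nodes on which $v_i/\bar v\to1$ uniformly.

This holds without covariates. It also holds when $Z_{ij}$ is determined by categorical node attributes whose classes have proportions bounded away from zero.

**Theorem 3.** *Assume (C1)–(C3), (5), and one of the following.*

*(a) $D/L\to\infty$ and $\theta^2\bar v=2rL$ for a fixed $r>0$. Put $\psi(z)=rz(z-1)$.*

*(b) $\bar v/L\to\bar c\in(0,\infty)$ and $\theta\in[-K,K]\setminus\{0\}$ is fixed. Put $\psi(z)=\bar c\{e^{z\theta}-1-z(e^\theta-1)\}$.*

*Define*

$$
\Psi=\min_{0\le\lambda\le1}\{1-(1+\lambda)\vartheta-(1-\lambda)\eta+\psi(1+\lambda)\}.
$$

*If $\Psi>0$, test (4) is consistent. If $\Psi<0$, every $(\epsilon,\delta)$-edge private test with $\delta\le\epsilon$ is powerless. The latter always occurs when $\eta>1-\vartheta$. In case (a) with $\eta<1-\vartheta$, the sign of $\Psi$ is that of $r-r^*(\vartheta,\eta)$, where*

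$$
r^*(\vartheta,\eta)=
\begin{cases}
\vartheta-\frac12,&\vartheta\le\frac34-\frac\eta2,\\[1mm]
\big(\sqrt{1-2\eta}-\sqrt{1-\vartheta-\eta}\big)^2,&\vartheta>\frac34-\frac\eta2.
\end{cases}\tag{6}
$$

**Remark 2.** At $\eta=0$, formula (6) is the boundary of [6, 11]. For $\vartheta<3/4$ it stays unchanged, constant included, until $\eta=3/2-2\vartheta$.

For $\max(0,3/2-2\vartheta)<\eta<1-\vartheta$, it lies strictly above the non-private boundary. In this range some alternatives are detectable without privacy and alter polynomially more than $1/\epsilon$ edges, yet no private test detects them. The private boundary is therefore not obtained by combining these two obvious necessary conditions.

**Remark 3.** The noisy out-degrees released in [14] cannot attain (6) for any $\eta>0$. Let $m_i$ be the mean of $P_{i,0}$. Then $Ee^{\epsilon|d_i-m_i|}\to1$ under both $P_{i,0}$ and $P_{i,\theta}$, so after Laplace noise is added their density ratio tends to one uniformly. The $\chi^2$ divergence between the laws of the two noisy out-degree sequences is eventually at most $(1+\pi^2)^n-1\to0$. Tests based on that sequence are thus powerless for every fixed $r$.

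Our last result needs neither (C3) nor growing degrees. Put

$$
\sigma_n^*=\frac1{n^{1/4}D^{1/2}}+\frac1{(\epsilon n)^{1/2}D^{3/4}}+\frac1{\epsilon nD}.
$$

**Theorem 4.** *Assume (C1) and (C2). There is an absolute constant $k_0$ with the following properties. Test (4) is consistent against every $G$ with $\int|\alpha-a_0|\,dG\ge L^{k_0}\sigma_n^*$. If $G=(\delta_{-\sigma}+\delta_\sigma)/2$ with $0<\sigma\le\min(K,L^{-k_0}\sigma_n^*)$, every $(\epsilon,\delta)$-edge private test with $\delta\le\epsilon$ is powerless.*

**Remark 4.** The three terms correspond to those for private identity testing with $n$ categories and $nD$ records [1], although here the null law is unknown. Heterogeneity of constant size remains detectable down to $\epsilon$ of order $1/(nD)$, up to logarithms. Consistent estimation of a single degree parameter requires $\epsilon D\to\infty$, because a constant change in that parameter alters only $O(D)$ edges on average.

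## 4. Numerical illustration

The table evaluates (6) and involves no simulation. An entry $\infty$ means that no fixed $r$ is detectable.

| $\vartheta$ | $\eta=0$ | $\eta=0.1$ | $\eta=0.2$ | $\eta=0.35$ |
|---|---|---|---|---|
| 0.60 | 0.100 | 0.100 | 0.100 | 0.105 |
| 0.70 | 0.200 | 0.200 | 0.210 | $\infty$ |
| 0.85 | 0.375 | 0.450 | $\infty$ | $\infty$ |

For example, in a dense network with about $n^{0.4}$ unusual senders, the non-private boundary is still attained at $\epsilon=n^{-0.8}$.

## 5. Discussion

We have characterized private detectability of degree heterogeneity and shown that, up to logarithms, one test attains the limit against all bounded random effects. Neither the unknown alternative nor the $n+p$ nuisance parameters move the boundary in Theorem 3.

We have not optimized the powers of $\log n$. As calibrated here, the test is too conservative for networks of realistic size, and the exact logarithmic price of adaptation remains open. The proofs also use bounded effects, public covariates and conditionally independent edges. Unbounded hub effects and private node attributes would need further arguments.

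## Appendix

We write $X\preceq Y$ for scalars if $X\le L^{j}Y$ for all large $n$, with $j$ an absolute constant. A quantity is *negligible* if it is $O(e^{-cL^2})$. "With high probability" means with probability tending to one, uniformly over the parameters considered. Put

$$
H=\frac{\sqrt D}{h}=\max\Big(\sqrt D,\frac1\epsilon\Big),\qquad \tau=\frac1{\sqrt n}+\frac1{nh}.
$$

Note that $n\omega(\tau)\le4$ and $n\sqrt D\,\tau=\sqrt{nD}+H$.

### A.1 Proof of Lemma 1

Fix $\gamma',t,u$. Changing $a_{ij}$ affects only the $j$th fitted column. Its entries all move in the same direction, so their absolute changes sum to one. Hence $\|U\|_\infty$ changes by at most $2K$.

The function $\hat\phi_i(x)$ is 1-Lipschitz both in $x$ and in $\hat\Lambda_i(t)/t$. Since $|t|\le2K$, the derivative of

$$\hat\Lambda_i(t)/t=\sum_j t^{-1}\log\{1+\hat p_{ij}(e^t-1)\}$$

in each $\hat p_{ij}\in[0,1]$ is bounded. For a fixed function $f$, the derivative of $\hat P_if$ in $\hat p_{ij}$ is $E\{f(X+1)-f(X)\}$, where $X$ is the Bernoulli sum without its $j$th term.

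It follows that the derivatives of $\hat S$ and $\hat M$ in $\hat p_{ij}$ are bounded by $C$, and that of $\hat s^2$ is bounded by $C(1+\hat P_i\hat\phi_i)\le C\hat s$. Integrate along the segment between the two fits, and account for the unit change in $d_i$. Each of $\hat S,\hat M,\hat s$ then changes by at most $C$. Maxima and minima preserve the resulting bound. ∎

### A.2 Proof of Theorem 1

Let $\mathbb P,\mathbb Q$ be the two laws of the graph, and write $B=B_n(a)$. We claim that every $f$ that changes by at most $\epsilon$ per entry satisfies

$$
(\mathbb Pe^f)(\mathbb Qe^{-f})\ge e^{-B}.\tag{7}
$$

First suppose $f$ depends only on row $i$. The conditional law of this row given $d_i$ does not depend on $\alpha_i$. So $\varphi(x)=E(f\mid d_i=x)$ is the same under both hypotheses.

By Efron's theorem [8], the conditional expectation of a nondecreasing function of independent Bernoulli variables, given their sum, is nondecreasing in that sum. Applying this to $\epsilon d_i\pm f$ shows that $\varphi$ is $\epsilon$-Lipschitz. Jensen's inequality then bounds the left side of (7) below by $\exp\{-B_\epsilon(P_{i,a},Q_i)\}$.

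The rows are independent under both laws, so we can use induction on their number. Write $f=f(x,y)$, with $x$ the first row and $y$ the others. The function $g(x)=\log\mathbb Pe^{f(x,\cdot)}$ changes by at most $\epsilon$ per entry. By induction, $\mathbb Qe^{-f(x,\cdot)}\ge e^{-B'}e^{-g(x)}$, where $B'$ is the contribution of the other rows. Applying the one-row bound to $g$ proves (7).

Now let $\chi$ be $\epsilon$-edge private, with errors $e_1,e_2$ and risk $r=e_1+e_2>0$. Take

$$f=\tfrac12\log\frac{\chi+r}{1-\chi+r}.$$

This is admissible in (7). It satisfies $e^f\le(\chi+r)/\sqrt r$ and $e^{-f}\le(1-\chi+r)/\sqrt r$. Therefore $e^{-B}\le(e_1+r)(e_2+r)/r\le9r/4$.

Conversely, take minimizers $\varphi_i$, and add a constant to $F=\sum_i\varphi_i(d_i)$ so that $\mathbb Pe^F=\mathbb Qe^{-F}=e^{-B/2}$. The test $\chi=e^F/(1+e^F)$ is $\epsilon$-edge private and has risk at most $2e^{-B/2}$.

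Finally, an $(\epsilon,\delta)$-edge private test with $\delta\le\epsilon$ changes by at most $\min(1,e^\epsilon-1+\delta)\le3\epsilon$ per entry. Suppose $g=\mathbb Q\chi-\mathbb P\chi>0$, and apply (7) to $f=g\chi/3$. Hoeffding's lemma gives $B\ge g^2/3-g^2/36\ge g^2/4$. ∎

### A.3 Preliminary estimates

Given a baseline $a\in W$, write $p_{ij}=p_{ij}(a)$, $w_{ij}=p_{ij}(1-p_{ij})$ and $P_i=P_{i,a}$. By (C1), $p_{ij}\asymp w_{ij}\asymp\rho$. Let $m_i$ and $\Lambda_i$ be the mean and cumulant generating function of $P_i$. The log-likelihood ratio of $P_{i,a+t}$ to $P_i$ is

$$\ell_{i,t}(x)=tx-\Lambda_i(t).$$

Let $\mathcal X_i=\{x:|x-m_i|\le L^4\sqrt D\}$. By Bernstein's inequality, $P_{i,\alpha}(\mathcal X_i^c)$ is negligible for $\alpha\in W$. Differentiating in $t$ gives

$$
|\ell_{i,t}(x)-\ell_{i,t'}(x)|\le2L^4\sqrt D\,|t-t'|\qquad(x\in\mathcal X_i,\ |t|,|t'|\le t_{\max}).\tag{8}
$$

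Coupling the edges monotonically gives, for every 1-Lipschitz $f$,

$$
|P_{i,\alpha}f-P_if|\le CD|\alpha-a|.\tag{9}
$$

On $W^c$ we have $|\alpha-a|\le2|\alpha-a_0|$. The definition of $J_1$ and $D\le n$ give

$$
G(W^c)\le\frac{J_1}{nh},\qquad \int_{W^c}|\alpha-a_0|\,dG\le\frac{J_1}{n}\max\Big(2K,\frac1{h\sqrt D}\Big)\le\frac{CJ_1\tau}{\sqrt D}.\tag{10}
$$

For the baseline $a=a_*$, put $V=\int_W(\alpha-a_*)^2dG$ and $\kappa_i=P_iR_i$. Since $\int_W(\alpha-a_*)\,dG=0$, the function $\int_W\ell_{i,\alpha-a_*}\,dG$ is constant, and its value is $-\kappa_i$. Also $\Lambda_i''\asymp D$ on $[-2K,2K]$. Hence

$$
\int_WP_{i,\alpha}\,dG=\{G(W)+R_i-\kappa_i\}P_i,\qquad \kappa_i\asymp DV\le CL^6.\tag{11}
$$

The function $\omega$ is within a factor of two of the convex function equal to $y^2$ on $[0,h/2]$ and to $hy-h^2/4$ thereafter. Jensen's inequality and $\omega(y)\le hy$ therefore give

$$
c\,n\,\omega(DV)\le J_2\le CL^6nh.\tag{12}
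$$

Moreover, $P_i(R_i1_{\mathcal X_i^c})$ is negligible, because $e^\ell-1-\ell\le e^\ell+Cn$ for the log-likelihood ratios involved.

For any baseline, define $\phi_i,S,M,s$ by (1) and (2) with $\Lambda_i,P_i$ in place of their estimates. Since $\Lambda_i(t)\ge tm_i$ and $P_ie^{\ell_{i,t}}=1$,

$$
\phi_i(x)\le\frac1{|t|}+|x-m_i|,\qquad P_i\phi_i\le\frac{e^{-u}}{|t|}.\tag{13}
$$

Thus $\phi_i\le2L^5\sqrt D$ on $\mathcal X_i$, and $M\le\min(\sqrt n\,s,\ nL^5\sqrt D)$. In particular,

$$
\tau M\le s+L^5H.\tag{14}
$$

### A.4 Accuracy of the fitted null model

**Lemma 2.** *Fix $\alpha_1,\dots,\alpha_n\in[-K,K]$ and a baseline $a$. Suppose that $L/\sqrt{nD}\le\zeta\le L^{-4}/\sqrt D$ and*

$$
\max_j\Big|\sum_i\{p_{ij}(\alpha_i)-p_{ij}\}\Big|\le D\zeta,\qquad
\Big\|\sum_{i,j}Z_{ij}\{p_{ij}(\alpha_i)-p_{ij}\}\Big\|_\infty\le nD\zeta.\tag{15}
$$

*Put $\nu=L^3\sqrt D\,\zeta$. With high probability the following hold.*

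*(a) For all $\gamma'\in\Gamma$,*

$$c\|\gamma'-\gamma\|_\infty-C\zeta\le\frac{\|U(\gamma')\|_\infty}{nD}\le C(\|\gamma'-\gamma\|_\infty+\zeta).$$

*(b) For all $t,u$ and all $\gamma'$ within a fixed multiple of $\zeta$ from $\gamma$,*

$$\hat S=\{1+O(\nu)\}S,\qquad |\hat M-M|=O(\nu M+L^6s),\qquad \max(\hat s/s,\ s/\hat s)=O(L^{11}).$$

**Proof.** *The column fit.* Write $\hat p_{ij}=F_{ij}(b_j)$, allowing real $b_j\in[0,n-1]$. Put $\hat w_{ij}=\hat p_{ij}(1-\hat p_{ij})$ and $q_j=\frac{b_j}{n-1}\big(1-\frac{b_j}{n-1}\big)$. The fitted odds within a column have bounded ratios. Hence

$$\hat p_{ij}\le Cb_j/n,\qquad \hat w_{ij}\asymp q_j,\qquad |\hat p_{ij}-\hat p_{i'j}|\le Cq_j.$$

We have $F'_{ij}=\hat w_{ij}/\sum_l\hat w_{lj}$. The derivative of $\log F'_{ij}$ in $\hat\beta_j$ is $2\sum_lF'_{lj}(\hat p_{lj}-\hat p_{ij})=O(q_j)$. Therefore, uniformly in $\gamma'$,

$$
|F'_{ij}|\le C/n,\qquad |F''_{ij}|\le C/n^2.\tag{16}
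$$

At $\gamma'=\gamma$ we have $F_{ij}(\sum_lp_{lj})=p_{ij}$. Since $\operatorname{Var}b_j\le CD$ and $\zeta\ge1/n$, (15) and (16) imply

$$
Eg(\hat p_{ij})=g(p_{ij})+O(\rho\zeta),\qquad \operatorname{Var}\hat p_{ij}\le C\rho/n,\tag{17}
$$

for every $g$ with two bounded derivatives. Moving from $\gamma$ to $\gamma'$ changes each fitted logit by $O(\|\gamma'-\gamma\|_\infty)$ and leaves degenerate columns unchanged. With high probability the graph has at most $CnD$ edges, and then $\sum_j\hat p_{ij}\le CD$ for all $i$ and $\gamma'$.

*Part (a).* By (15) and (17), $EU(\gamma)=O(nD\zeta)$. By the Efron–Stein inequality, each coordinate of $U(\gamma)$ has variance $O(nD)$. So $U(\gamma)=O(nD\zeta)$ with high probability.

Next,

$$-\frac{\partial U}{\partial\gamma'}=\sum_{i,j}\hat w_{ij}(Z_{ij}-\tilde Z_j)(Z_{ij}-\tilde Z_j)^T,$$

where $\tilde Z_j$ is the $\hat w$-weighted column mean. This matrix has norm at most $CnD$ and dominates $c\sum_jq_j\Sigma_j$. The $q_j$ are independent, with means at least $c\rho$ and variances at most $C\rho/n$. Thus the entries of $\sum_jq_j\Sigma_j$ have standard deviation $O(\sqrt{nD})$. By (C2), its smallest eigenvalue is at least $cnD$ with high probability. Integrating from $\gamma$ to $\gamma'$ proves (a).

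*The functions $\hat\phi_i$.* At $\gamma'=\gamma$, one edge changes $\hat\Lambda_i(t)/t$ by $O(1/n)$. Its edge-exposure martingale has total conditional variance $O(\rho)$. By the martingale Bernstein inequality, it is within $L\sqrt\rho\le D\zeta$ of its mean, except with negligible probability.

Together with (17) and the bound on changes in $\gamma'$, this gives $\hat\Lambda_i(t)-\Lambda_i(t)=O(|t|D\zeta)=O(\nu)$, simultaneously for all indices in (b). The function $z\mapsto\log\log(1+e^z)$ is 1-Lipschitz. Hence

$$
\hat\phi_i=\{1+O(\nu)\}\phi_i\quad\text{pointwise}.\tag{18}
$$

*The laws $\hat P_i$.* Consider two product Bernoulli laws $P,P'$ whose means sum to $O(D)$ and whose logits differ by $O(\zeta)$. By Bernstein's inequality, their log-likelihood ratio is $O(L^2\sqrt D\,\zeta)$ outside a set that is negligible under both. So, for nonnegative polynomially bounded $f$,

$$
P'f=\{1+O(\nu)\}Pf+\text{negligible}.\tag{19}
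$$

This compares $\hat P_i$ at $\gamma'$ with $\hat P_i$ at $\gamma$. It also compares $P_i$ with the law $\bar P_i$ whose Bernoulli means are $\bar p_{ij}=E\hat p_{ij}$, computed at $\gamma$.

At $\gamma$, expand $f(\sum_ja_{ij})$ in the orthonormal product basis for the means $\bar p_{ij}$, with coefficients $f_I$. Then

$$
\hat P_if=\sum_If_I\prod_{j\in I}\frac{\hat p_{ij}-\bar p_{ij}}{\sqrt{\bar p_{ij}(1-\bar p_{ij})}} .
$$

The factors are independent and centred, and by (17) their variances are at most $C/n$. Thus $E\hat P_if=\bar P_if$ and $\operatorname{Var}(\hat P_if)\le(C/n)\bar P_if^2$. Cauchy–Schwarz now yields

$$\operatorname{Var}\Big(\sum_i\hat P_if_i\Big)\le C\sum_i\bar P_if_i^2.$$

Apply Chebyshev's inequality with $f_i=\phi_i$ and with $f_i=\phi_i^2$. There are $O(L^{10})$ pairs $(t,u)$, and $\sum_iP_i\phi_i^4\le CL^{10}Ds^2$. Using (18) and (19), we get with high probability

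$$
\hat M=\{1+O(\nu)\}M+O(L^6s),\qquad \hat s^2=\{1+O(\nu)\}s^2+O(L^{11}\sqrt D\,s).
$$

Since $s,\hat s\ge\sqrt D$ and $\nu\le1/L$, part (b) follows. ∎

### A.5 Proof of Theorem 2

**Part 1.** Under $H_0$, take the true $a$ as baseline. Then (15) holds with $\zeta=L/\sqrt{nD}$, for which $\nu M\le L^5s$. Chebyshev's inequality gives $|S-M|\le L^6s$ for all $(t,u)$ with high probability.

At the grid point nearest to $\gamma$, Lemma 2 therefore gives

$$\|U\|_\infty\le CL\sqrt{nD},\qquad \hat S-\hat M\le CL^6s\le CL^{17}\hat s.$$

So $T\le0$ with high probability. Also $P(\xi>L/C_1)\to0$.

**Part 3.** Use the baseline $a_*$.

Suppose first that $G(W^c)+\max_i\kappa_i>1/2$. By (10)–(12), $J\ge cnh$. As $J\le\sqrt n$, this forces $h=\epsilon\sqrt D$ and $h\sqrt D\le C$. Jensen's inequality bounds $B_\epsilon(P_i,Q_i)$ by $\sup_\varphi(Q_i-P_i)\varphi$. Hence, by (9),

$$
B_n(a_*)\le Cn\epsilon D\int|\alpha-a_*|\,dG\le C(L^3nh+J_1)\le CL^3J.
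$$

Otherwise (11) gives $Q_i\ge P_i/2$ for every $i$. Then $B_i:=B_\epsilon(P_i,Q_i)\le\log2$, and

$$
B_i/2\le2(1-e^{-B_i/2})=\sup_\varphi\{2-P_ie^\varphi-Q_ie^{-\varphi}\}.
$$

Because $Q_i\ge P_i/2$, replacing $\varphi$ by $\max(\varphi,-1)$ does not decrease the expression in braces. After this replacement, $g=1-e^{-\varphi}$ is bounded by $2$ and is $e\epsilon$-Lipschitz. The expression equals $(Q_i-P_i)g-P_i(e^\varphi g^2)$. By (11), it is at most

$$
\int_{W^c}(P_{i,\alpha}-P_i)g\,dG+P_i\{R_i(g-P_ig)\}-e^{-1}P_ig^2.
$$

The integral is at most $CJ_1/n$, by (9) and the boundedness of $g$. Split the second term according to whether $R_i\le h$.

The part with $R_i\le h$, together with the negative term, is at most $CP_i(R_i^21_{\{R_i\le h\}})$ by Cauchy–Schwarz. On $\mathcal X_i$ we have $|g-P_ig|\le CL^4h$. So the other part is at most $CL^4hP_i(R_i1_{\{R_i>h\}})$ plus a negligible term.

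Summing over $i$ gives $B_n(a_*)\le CL^4J+1/n$. Powerlessness follows from Theorem 1.

**Part 2.** It suffices to show that $T\ge L^{20}H$ with high probability. Let $t_0$ be the largest element of $\mathcal T$ not exceeding $1/\sqrt D$. We distinguish three cases. An exponent $k'$ is chosen in Case 2, and $k$ is chosen afterwards. No exponent hidden in $\preceq$ depends on $k$.

*Case 1: $J_1\ge L^{21}$.* Use $t=\pm t_0$ and $u=\lceil L^2\rceil$. Since $\hat P_i\hat\phi_i\le e^{-u}/t_0$ and $\hat\phi_i$ is polynomially bounded, we have $\hat M\le1$ and $\hat s^2\le D+1$.

Under $H_1$ the entries within a column are independent. So, with high probability, $|b_j-Eb_j|\le L^2\sqrt D$ for every $j$. By (16), the fitted mean $\hat m_i=\sum_j\hat p_{ij}$ is then within $CL^2\sqrt D$ of the deterministic number $c_i=\sum_jF_{ij}(Eb_j)$, for every $\gamma'$.

Also $\hat m_i\le CD$ with high probability, and $\hat\Lambda_i(t)\le\hat m_i(t+t^2)$ for $|t|\le1$. Since $\log(1+e^z)\ge z_+$, the two values of $\hat S$ sum to at least $H\sum_iY_i$, where

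$$
Y_i=\min\Big\{1,\ \frac{(|d_i-c_i|-CL^2\sqrt D)_+}{H}\Big\}.
$$

Let $(\alpha_i',d_i')$ be an independent copy of $(\alpha_i,d_i)$. The triangle inequality gives

$$
2EY_i\ge E\min\Big\{1,\ \frac{(|d_i-d_i'|-2CL^2\sqrt D)_+}{H}\Big\}.
$$

Given $\alpha_i\in W^c$, the effect $\alpha_i'$ lies weakly on the other side of $a_0$ with probability at least $1/2$. The two conditional mean degrees then differ by at least $cD|\alpha_i-a_0|\ge cL^3\sqrt D$, while the conditional variances are $O(D)$. Hence $\sum_iEY_i\ge cJ_1$.

The $Y_i$ are independent and lie in $[0,1]$. A Chernoff bound and a union bound over $\Gamma$ show that $\sum_iY_i\ge cJ_1/2$ for all $\gamma'$, with high probability. This gives $T\ge L^{20}H$.

*Reduction for the remaining cases.* Now $J_1<L^{21}$ and $J_2\ge L^k/2$. By (12) and (10),

$$
\tau\le L^{8-k},\qquad G(W^c)\preceq\tau,\qquad \int_{W^c}|\alpha-a_0|\,dG\preceq\frac\tau{\sqrt D}.\tag{20}
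$$

Write $z=z(\alpha)=e^{\alpha-a}-1$. In each case we will choose the baseline $a\in W$ so that

$$
\Big|\int_Wz\,dG\Big|\preceq\frac\tau{\sqrt D}.\tag{21}
$$

On $W$ we have $|z|\le CL^3/\sqrt D$, and

$$
p_{ij}(\alpha)-p_{ij}=\frac{w_{ij}z}{1+p_{ij}z}=w_{ij}z+O(\rho L^6/n).\tag{22}
$$

Consider the sums in (15). Bound the linear terms from rows with $\alpha_i\in W$ by (21) and Hoeffding's inequality. Bound the other rows by (20) and Markov's inequality applied to $\sum_i|\alpha_i-a_0|1_{\{\alpha_i\notin W\}}$. It follows that, with high probability over the effects, (15) holds for a deterministic $\zeta$ with

$$L^{21}\tau/\sqrt D\le\zeta\preceq\tau/\sqrt D.$$

For $k$ large enough, (20) gives $\zeta\le L^{-4}/\sqrt D$. So Lemma 2 applies conditionally on the effects, with $\nu\preceq\tau$.

If $\|\gamma'-\gamma\|_\infty$ exceeds a large constant times $\zeta$, Lemma 2(a) gives

$$\|U(\gamma')\|_\infty\ge nD\zeta\ge L^{21}(\sqrt{nD}+H).$$

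The first entry of the maximum in (3) then exceeds $L^{20}H$.

For every other $\gamma'$, Lemma 2(b) and (14) give, whenever $S\ge M$,

$$
\hat S-\hat M-L^{18}\hat s\ge\tfrac12(S-M)-L^{j}(s+H),
$$

with an exponent $j\ge20$ that depends only on the exponent in (21). Moreover, $S\ge S_W:=\sum_i\phi_i(d_i)1_{\{\alpha_i\in W\}}$. It therefore suffices to find one deterministic pair $(t,u)$ for which, with high probability,

$$
S_W-M\ge L^{j+1}(s+H).\tag{23}
$$

*Case 2: $DV\ge L^{k'}\tau$.* Choose $a\in W$ with $\int_Wz\,dG=0$. Then $j$ does not depend on $k'$, and $\int_Wz^2dG\ge cV$. Take $(t,u)=(t_0,0)$. By (13), $s\le C\sqrt{nD}$ and $\operatorname{Var}S_W\preceq nD$.

Let $f_i(z)$ be the expectation of $\phi_i$ at a sum of independent Bernoulli$(p_{il}+w_{il}z)$ variables. These are valid probabilities for $-1<z\le CL^3/\sqrt D$, because $\rho L^3/\sqrt D\to0$. Differentiating twice gives

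$$
f_i''(z)=\sum_{l\ne l'}w_{il}w_{il'}\,E\{\phi_i(X+2)-2\phi_i(X+1)+\phi_i(X)\},
$$

where $X$ omits terms $l$ and $l'$. This is nonnegative because $\phi_i$ is convex.

For $|z|\le1/(2\sqrt D)$, Chebyshev's inequality puts $X$ within $C\sqrt D$ of $m_i$ with probability at least $1/2$. There the second difference is at least $c/\sqrt D$. So $f_i''\ge cD^{3/2}$ on this interval. Consequently, for $z=z(\alpha)$ with $\alpha\in W$,

$$
f_i(z)-f_i(0)-f_i'(0)z\ge cL^{-3}D^{3/2}z^2.
$$

By (22), $|P_{i,\alpha}\phi_i-f_i(z)|\le C\rho L^6$. Integrating over $W$ and summing over $i$ gives

$$
ES_W-M\ge cL^{-3}n\sqrt D\,(DV)-CL^6D-G(W^c)M.
$$

The first term is at least $cL^{k'-3}(\sqrt{nD}+H)$. The other two terms, and the standard deviation of $S_W$, are $\preceq\sqrt{nD}+H$ with exponents independent of $k'$. Fixing $k'$ large enough gives (23) by Chebyshev's inequality.

*Case 3: $DV<L^{k'}\tau$.* Take $a=a_*$. Then $|\int_Wz\,dG|\le CV$, so (21) holds. Also $\kappa_i\preceq\tau$.

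For $\alpha\in W$, round $\alpha-a_*$ toward zero to a multiple of $L^{-5}/\sqrt D$. Let $\pi_t$ be the $G$-mass rounded to $t\in\mathcal T$, and put $y_{i,t}=\pi_te^{\ell_{i,t}}$. Since $\pi_tt^2\le V$, we have $\pi_t\preceq\tau$. Use (8) and the inequalities

$$e^\ell/2-1\le e^\ell-1-\ell\le\ell^2+e^\ell1_{\{\ell>1\}}.$$

On $\mathcal X_i$, and for each $t\in\mathcal T$, they give

$$
\frac{y_{i,t}}{2e}-\pi_t\le R_i\le CL^8DV+e\sum_{t'\in\mathcal T}y_{i,t'}.\tag{24}
$$

For nonnegative numbers, $\omega(\sum_{l=1}^Ny_l)\le N^2\sum_l\omega(y_l)$. Since $|\mathcal T|\le4L^8$ and $n\omega(\tau)\le4$, there is $t\in\mathcal T$ such that

$$
J^{(t)}:=\sum_iP_i\{\omega(y_{i,t})1_{\mathcal X_i}\}\ge L^{k-j'},\tag{25}
$$

with $j'$ independent of $k$. Fix this $t$.

We check that $1/n\le\pi_t/h\le1$. The lower bound follows from $1\le J^{(t)}\le nh\pi_t$. If $\pi_t>h$, then $h\preceq\tau$, and hence $h\preceq n^{-1/2}$. This would give $J^{(t)}\preceq nh\tau\preceq1$, contradicting (25) for large $k$.

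Thus $u=\lceil\log(h/\pi_t)\rceil$ lies in our grid, and

$$
c\min(1,y_{i,t}/h)\le|t|\phi_i\le y_{i,t}/h.\tag{26}
$$

Put $Y=\sum_iP_i(y_{i,t}\phi_i1_{\mathcal X_i})$ and $N=h|t|Y$. The lower bound in (26) gives $N\ge cJ^{(t)}$. The upper bound in (26), and $|t|\le2L^3/\sqrt D$, give

$$
s^2\le D+1+Y^2/N,\qquad H\le2L^3Y/N.
$$

So by taking $k$ large we can make $Y/(s+H)$ exceed any prescribed power of $L$.

Let $\Delta=\sum_iP_i(R_i\phi_i)$. By (24), $\Delta\ge Y/(2e)-\pi_tM$. By (11),

$$
ES_W-M\ge\Delta-\{G(W^c)+\max_i\kappa_i\}M,\qquad \operatorname{Var}S_W\le s^2+2L^5\sqrt D\,\Delta+1.
$$

All the subtracted terms are $\preceq\tau M\preceq s+H$, by (14). For large $k$ we therefore have $\Delta\ge cY$, $ES_W-M\ge\Delta/2$ and $\operatorname{Var}S_W=o(\Delta^2)$. This proves (23), and with it part 2.

Finally, if $\inf_aB_n(a)\ge L^{k+5}$, part 3 rules out $J<L^k$, so test (4) is consistent. The converse assertion follows from Theorem 1. ∎

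### A.6 Proof of Theorem 3

Here $a_0=0$ and $|\theta|\sqrt D=O(\sqrt L)$. So $J_1=0$ and $a_*=\pi\theta$. With this baseline, put $\ell_i=\ell_{i,\theta-a_*}$, $y_i=\pi e^{\ell_i}$ and $J'=\sum_iP_i\omega(y_i)$.

By (8), the atom at zero contributes $\preceq\pi^2$ to $R_i$ on $\mathcal X_i$. On that set, therefore, $y_i/2-\pi\le R_i\preceq y_i+\pi$. Contributions from $\mathcal X_i^c$ are negligible. Hence

$$
J\preceq J'+n^{1-2\vartheta},\qquad J'\preceq J+n^{1-2\vartheta}.
$$

Since $\vartheta>1/2$, Theorem 2 reduces the claim to $J'=n^{\Psi+o(1)}$.

Expand $\Lambda_i$ in its argument in case (a), and in the edge probabilities in case (b). For each real $z$, uniformly in $i$,

$$
L^{-1}\log P_ie^{z\ell_i}=(v_i/\bar v)\,\psi(z)+o(1).
$$

For $0\le\lambda\le1$ we have $\omega(y)\le y^{1+\lambda}h^{1-\lambda}$ and $\psi(1+\lambda)\ge0$. This proves $J'\le n^{\Psi+o(1)}$.

For the reverse inequality, use the nodes in (C3). The function $\psi$ is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem, along any sequence of these nodes, $\ell_i/L$ satisfies a large deviation principle with speed $L$ and rate $\psi^*$, the convex conjugate of $\psi$. Its lower bound gives

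$$
\liminf\frac{\log J'}L\ge1+\sup_x\min_{0\le\lambda\le1}\{(1+\lambda)(x-\vartheta)-(1-\lambda)\eta-\psi^*(x)\}.
$$

The expression is concave in $x$ and affine in $\lambda$, which ranges over a compact interval. We may thus exchange the supremum and the minimum, and the result is $\Psi$.

Taking $\lambda=0$ shows that $\Psi\le1-\vartheta-\eta$. In case (a) with $\eta<1-\vartheta$, the sign of $\Psi$ is that of

$$
r-\max_{0<\lambda\le1}\left\{\frac{1-2\eta}{1+\lambda}-\frac{1-\vartheta-\eta}{\lambda}\right\}.
$$

The maximizer over all $\lambda>0$ solves $\lambda/(1+\lambda)=\sqrt{(1-\vartheta-\eta)/(1-2\eta)}$. It is below one exactly when $\vartheta>3/4-\eta/2$. Substituting this value, or $\lambda=1$ otherwise, gives (6). ∎

### A.7 Proof of Theorem 4

Observe that $\sigma_n^*\asymp(\sqrt\tau+\tau)/\sqrt D$. If $J<L^k$, then (12) gives $DV\preceq\tau$. A median minimizes mean absolute deviation, so by (10),

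$$
\int|\alpha-a_0|\,dG\le\int|\alpha-a_*|\,dG\le\sqrt V+2\int_{W^c}|\alpha-a_0|\,dG\preceq\sigma_n^*.
$$

The first assertion follows from parts 1 and 2 of Theorem 2.

For $G=(\delta_{-\sigma}+\delta_\sigma)/2$ we have $a_0=a_*=0$. Put $\mu=\sigma\sqrt D$. If $\mu\le L^{-5}$, then (8) gives $R_i\preceq\mu^2$ on $\mathcal X_i$, and $J_1=0$. If $\mu>L^{-5}$, use $J_1\le n\min(1,h\mu)$ and (12). In both cases,

$$
J\preceq n\min(\mu^4,\ h\mu^2,\ h\mu)+1/n.
$$

When $\sigma\le L^{-k_0}\sigma_n^*$, the number $\mu$ is at most $CL^{-k_0}$ times one of $n^{-1/4}$, $(nh)^{-1/2}$ and $(nh)^{-1}$. For $k_0$ large enough this gives $J=o(L^{-4})$, and part 3 of Theorem 2 applies. ∎
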